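# On Commuting Contractive Families: Shared Fixed Points, Composite Flows, and the Three-Map Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite family of maps is $\lambda$-contractive if every pair of points is brought closer, by a factor $\lambda<1$, by at least one member. Austin proved that two commuting continuous maps forming such a family on a complete metric space share a fixed point, and he conjectured the same for any number of maps. Milićević proved the case of three maps for $\lambda<10^{-23}$, leaving larger $\lambda$ open. We settle the three-map problem by showing that a restriction on $\lambda$ is necessary: the three unit translations of $\mathbb Z^3$ form a contractive family for some complete metric. Two is therefore exactly the largest number of maps for which the conjecture holds. We also prove the conjecture for Lipschitz maps, for every number of maps and every $\lambda<1$, with geometric convergence. Both results come from analyzing composite flows, in which the maps take turns acting on a point.

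## 1 Introduction

Banach's fixed point theorem asks a single map to contract every pair of points. When several agents each refine an estimate of a hidden state, a weaker requirement is natural: every pair of candidates should be brought closer by *some* agent. Austin [2] conjectured that this forces a shared fixed point when the maps are continuous and commute. He proved it for two maps. Milićević [9] proved it for three maps when $\lambda<10^{-23}$. To our knowledge, this is the strongest published result on the conjecture.

Our setting resembles that of Wang, Dong, Jiang, Parkes and Tambe [12]. They identify the state of a collectively observable system with the fixed point shared by the agents' denoisers. They search for it with a *composite flow* that applies the denoisers in turn, and they test a candidate by how far each agent would move it. We read contractivity of a family as a metric form of collective observability, and we ask when composite flows must find a shared fixed point. We use their term *composite flow* but none of their theorems.

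Our first contribution concerns Lipschitz maps. A composite flow of bounded length always halves the largest displacement of a point. This proves Austin's conjecture for any number of Lipschitz maps, however large their Lipschitz constants are (Theorem 1).

Our second contribution settles the case of three continuous maps (Theorem 2). Here we design the composite flows first and derive the metric from them. Every pair of points has a flow along which its distance decays geometrically, but no flow converges.

**Related Works.** Stein [10] conjectured that some composition of the members of any contractive family has a fixed point. Austin [2] disproved this with two noncommuting maps, and Milićević [8] did so on a compact space. For families $\{f,f^2,\dots,f^n\}$, a fixed point exists by the generalized Banach contraction theorem [1, 7], which followed earlier work under continuity assumptions [4, 6].

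We borrow several devices. Milićević [8] builds a metric by prescribing the diameters of chosen sets. Reading a metric off a dynamical system goes back to converses of Banach's theorem [3]. Our radius function is the triangular potential familiar from Toom's erosion rule [11]. Spreading lattice paths with Pólya's urn is taken from Levin and Peres [5].

## 2 Contractive Families and Composite Flows

Let $(X,d)$ be a nonempty complete metric space, and let $f_1,\dots,f_n:X\to X$ commute.

**Definition 1 [Contractive family].** For $0<\lambda<1$, the family is *$\lambda$-contractive* if for all $x,y$ some $i$ satisfies $d(f_ix,f_iy)\le\lambda d(x,y)$.

**Definition 2 [Composite flow and displacement].** A *composite flow* is a sequence $x_{t+1}=f_{i_t}x_t$. For $a\in\mathbb N_0^n$, write $f^a=f_1^{a_1}\cdots f_n^{a_n}$, a composition of length $\sum_i a_i$. The *displacement* of $x$ is $\delta(x)=\max_i d(x,f_ix)$.

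Choosing $f_i$ to contract $(x,y)$ and using the triangle inequality gives the known bound [9, Lemma 4.1]

$$d(x,y)\le\frac{\delta(x)+\delta(y)}{1-\lambda}.\tag{1}$$

In particular, there is at most one shared fixed point.

## 3 Shared Fixed Points of Lipschitz Maps

### 3.1 Example

On $\mathbb R^2$ with the $\ell_1$ norm, let $f_1(x)=(0,\frac32x_2)$ and $f_2(x)=(\frac32x_1,0)$. Each agent removes one coordinate of the error and amplifies the other. The family is $\frac34$-contractive. In general, such amplification is the difficulty: a flow that contracts $(x,f_1x)$ may expand $(x,f_2x)$.

### 3.2 Composite Flows Halve the Displacement

**Theorem 1 [Lipschitz families].** *Let $f_1,\dots,f_n$ be a commuting $\lambda$-contractive family of $L$-Lipschitz maps. There is $N=N(n,L,\lambda)$ such that every $x$ has a composition $f^a$ of length at most $N$ with $\delta(f^ax)\le\delta(x)/2$. The family has a unique shared fixed point, and $s$ such halving steps bring $x$ within distance $2^{-s}\delta(x)/(1-\lambda)$ of it.*

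The proof is in Appx. A.1. It rounds long flows to a list of compositions whose size does not depend on the accuracy sought. One composition must then contract many pairs at once.

## 4 Three Maps Without a Shared Fixed Point

**Theorem 2 [Three maps].** *There are $\lambda<1$ and a complete metric on $\mathbb Z^3$, inducing the discrete topology, for which the translations $f_i(x)=x+e_i$, $i=1,2,3$, form a $\lambda$-contractive family.*

These maps are commuting homeomorphisms, and no nonempty composition of them has a fixed point. Adding further translations preserves contractivity. Combined with [2, 9], this gives the following.

**Corollary 1 [Thresholds].** *Austin's conjecture holds for $n$ maps if and only if $n\le2$. For three maps there is a critical constant $\lambda_3\in[10^{-23},1)$: a shared fixed point always exists for $\lambda<\lambda_3$, and it can fail to exist for every $\lambda>\lambda_3$.*

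From now on, $|\cdot|$ is the maximum norm, $\mathbf 1=(1,1,1)$, and $\Sigma x=x_1+x_2+x_3$. Until $d$ is defined, distances refer to this norm. A *slice* is a level set of $\Sigma$, and a *path* has steps in $\{e_1,e_2,e_3\}$. Put

$$\ell_i(x)=3x_i-\Sigma x,\qquad r(x)=\max_i\ell_i(x),\qquad \psi(x)=\Sigma x-2\max_i x_i.$$

The vector $\ell(x)$ has coordinate sum zero and determines $x$ modulo $\mathbb Z\mathbf 1$. The *radius* $r$ satisfies $r(x)\le|\ell(x)|\le2r(x)$. The function $\psi$ is 3-Lipschitz, and $\psi(x+\mathbf 1)=\psi(x)+1$.

### 4.1 Example

A step $e_i$ raises the radius by 2 if $x_i$ is a largest coordinate, and lowers it by 1 otherwise. So a distance exponential in $\max(r(x),r(y))$ can be contracted for most pairs. It cannot be contracted for $x=(2s,2s,0)$ and $y=(0,0,s)$: both have radius $2s$, and every step raises one of the radii.

However, repeatedly adding $e_1+e_3$ keeps these two radii equal. We will collect points of nearly equal radius into sparse sets, called *rooms*, that travel outward in this way. Their diameters will tend to zero.

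### 4.2 Rooms

Set $D=300$, and fix an integer $G$ with $(2G+1)^3>4(6(G+D)+1)(2D+1)^3$. Put

$$M=2G+1,\quad R=\max(10M,4000D),\quad W=10R,\quad V=6W,$$

$$\Omega_i=\{x\in\mathbb Z^3: x_i\ge x_l+W\text{ for both }l\ne i\}.$$

**Definition 3 [Systems].** For each ordering $(i,j,k)$ of $\{1,2,3\}$, with $u=e_i+e_j$, we form the following finitely many systems. Each has two *families* $P,P'\subset\mathbb Z^3$, whose points carry a *level*. Each also has its own residue classes $T,T'\subset\mathbb Z$, specified below.

- There is an *outer system* for each $\alpha,\beta\in\mathbb Z/W\mathbb Z$ and $\varepsilon\in\{0,1,2\}$:
$$P=\{x\in\Omega_i: x_i-x_j\equiv\alpha,\ \psi(x)\in T\},\quad\text{with level }\ell_i(x),$$
$$P'=\{x\in\Omega_j: x_i-x_j\equiv\beta,\ \psi(x)\in T'\},\quad\text{with level }\ell_j(x)-\varepsilon.$$
- There is an *inner system* for each $\omega\in\ell(\mathbb Z^3)$ with $|\omega|\le V$. Let $o=(V+W)e_i$. Its points of level $h=0,1,2,\dots$ are
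$$\text{in }P:\quad \ell(x)=\ell(o+hu),\quad\psi(x)\in T,\quad V\mid x_k,$$
$$\text{in }P':\quad \ell(x)=\ell(o+hu)+\omega,\quad\psi(x)\in T',\quad V\nmid x_k.$$
If $\omega=0$, we drop both conditions on $x_k$. Both families lie in $\Omega_i$.

To specify the residue classes, choose a different prime $p>V$ for each unordered pair of families belonging to *different* systems. Require the class of one family to be $0$ modulo $p$, and that of the other to be $W$ modulo $p$. Each class is the solution set of its requirements.

Classes from different systems are then at distance at least $W$. The two classes of one system have moduli that exceed $V$ and are coprime to each other and to $V$. Let $Q$ be the product of $V$ and all these primes.

**Definition 4 [Rooms and lanes].** The points of level $h$ in one system, if there are any, form an *even room* $E$ of *depth* $2h+1$. The set $E+e_i$ is an *odd room* of depth $2h+2$.

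A *lane* consists of the points of one family in one coset of $\mathbb Zu$ (its even points), together with their translates by $e_i$ (its odd points). Its *offset* is the value of $x_i-x_j$ at its even points.

Let $O$ be the union of the rooms, and call points outside $O$ *free*. A point is *$D'$-clear* of a set if no point of that set is within distance $D'$. The default set is $O$.

**Lemma 1 [Sparse rooms].**

*(a) A set of diameter at most $R$ meets at most two lanes. If it meets two, they have the same $(i,j,k)$ and lie in different planes $x_k=\text{const}$.*

*(b) The rooms are disjoint and invariant under $Q\mathbf 1$. Within a room, $r$ varies by at most $V$. Each room is mapped by some $f_i$ into a room whose depth is greater by one.*

Although the rooms are sparse, they accommodate every difference $v\in\mathbb Z^3$. Write $c^+=\max(c,0)$, and define $\xi(v)\in\mathbb R^3$ by

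$$\xi_l(v)=F_v-\ell_l(v)^+,\qquad F_v=\tfrac13\sum_l\ell_l(v)^+.$$

Its coordinates sum to zero, and for every $x$,

$$\max\big(r(x),r(x+v)\big)=F_v+\max_l\big(\ell_l(x)-\xi_l(v)\big).\tag{2}$$

So $\xi(v)$ is where a pair with difference $v$ can descend no further. In this construction, $C$ denotes constants that depend only on the fixed rooms and may change from line to line.

**Lemma 2 [Entry].** *For every $v\in\mathbb Z^3$, there is $x$ with $|\ell(x)-\xi(v)|\le C$ such that $x$ and $x+v$ lie in one even room.*

Lemmas 1 and 2 are proved in Appx. A.2.

## 5 From Composite Flows to a Metric

### 5.1 Steering Between Rooms

**Lemma 3 [Ramps].** *Let $1\le D'\le61D$ be an integer.*

*(a) For every $x$, there are $e\in\{e_1,e_2,e_3\}$ and $0\le s\le30D'$ such that $x+se$ is $D'$-clear. If $x\in O$, we can also ensure that $x+e,\dots,x+se$ are free.*

*(b) Let $x,y$ lie in one even room of a system with ordering $(i,j,k)$. There is $1\le s\le30D$ such that $x-se_i$ and $y-se_i$ are $D$-clear, and $x-s'e_i$ and $y-s'e_i$ are free for $1\le s'\le s$.*

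**Lemma 4 [Navigation].** *Let $v\in\mathbb Z^3$, and let $a,b$ be $D$-clear of $Z=O\cup(O-v)$. There is a path $(x_t)$ avoiding $Z$ from $x_0=a$ to a point of $b+Q\mathbb Z\mathbf 1$, with numbers $\mu_t\in[0,1]$ such that*

$$|\ell(x_t)-(1-\mu_t)\ell(a)-\mu_t\ell(b)|\le C,\qquad t\le12M\mu_t|\ell(a)-\ell(b)|+C.$$

Both lemmas are proved in Appx. A.3.

### 5.2 A Potential for Pairs

A *cell* is a room or a single free point. Write $[x]$ for the cell of $x$. Points of one room will be very close, so we make their distance to any outside point depend only on the cells.

**Lemma 5 [Potential].** *There are an integer $K\ge1$, a function $\rho$ from cells to $\mathbb N_0$, and a symmetric integer function $\Phi$ on pairs of distinct cells with the following properties. Write $H(a,b)=\max(\rho(a),\rho(b))$.*

*(a) $H\le\Phi\le H+K$.*

*(b) $\Phi(a,b)=H(a,b)+K$ whenever $|\rho(a)-\rho(b)|>K$.*

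*(c) If $[x]\ne[y]$, then for some $i$ either $f_ix$ and $f_iy$ lie in one room, or $\Phi([f_ix],[f_iy])\le\Phi([x],[y])-1$.*

Lemma 5 is proved in Appx. A.4. The metric of Theorem 2 is now explicit. Set $\lambda=2^{-1/(2K)}$, and for $x\ne y$ put

$$d(x,y)=\begin{cases}\lambda^{\operatorname{depth}[x]},&[x]=[y],\\ \lambda^{-\Phi([x],[y])},&[x]\ne[y].\end{cases}\tag{3}$$

Appx. A.5 verifies its properties.

**Finding 1.** Steering a pair requires a correction of size at most $K$ that depends on both points. The triangle inequality tolerates this correction when $\lambda$ is near 1. This is the only place where the size of $\lambda$ matters.

## 6 Closing Remarks

Austin's conjecture holds for any number of Lipschitz maps, and for continuous maps it holds exactly up to two. We have not determined $\lambda_3$: the constant in (3) is extremely close to 1. Our space is unbounded and our maps are not uniformly continuous, so the example does not decide either of those variants of the three-map problem.

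## References

[1] A. D. Arvanitakis. A proof of the generalized Banach contraction conjecture. *Proc. Amer. Math. Soc.* 131 (2003).

[2] T. D. Austin. On contractive families and a fixed-point question of Stein. *Mathematika* 52 (2005). arXiv:math/0608523.

[3] C. Bessaga. On the converse of the Banach fixed-point principle. *Colloq. Math.* 7 (1959).

[4] J. R. Jachymski and J. D. Stein, Jr. A minimum condition and some related fixed-point theorems. *J. Austral. Math. Soc. Ser. A* 66 (1999).

[5] D. A. Levin and Y. Peres. Pólya's theorem on random walks via Pólya's urn. *Amer. Math. Monthly* 117 (2010).

[6] J. Merryfield, B. Rothschild and J. D. Stein, Jr. An application of Ramsey's theorem to the Banach contraction principle. *Proc. Amer. Math. Soc.* 130 (2002).

[7] J. Merryfield and J. D. Stein, Jr. A generalization of the Banach contraction principle. *J. Math. Anal. Appl.* 273 (2002).

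[8] L. Milićević. Contractive families on compact spaces. *Mathematika* 60 (2014), 444–462.

[9] L. Milićević. Commuting contractive families. *Fund. Math.* 231 (2015), 225–272. arXiv:1602.00725.

[10] J. D. Stein, Jr. A systematic generalization procedure for fixed-point theorems. *Rocky Mountain J. Math.* 30 (2000).

[11] A. L. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, Dekker, 1980.

[12] T. Wang, H. Dong, Y. Jiang, D. C. Parkes and M. Tambe. On diffusion models for multi-agent partial observability: shared attractors, error bounds, and composite flow. *AAMAS* 2025. arXiv:2410.13953.

## A Mathematical Derivations

### A.1 Lipschitz Families

*Proof of Theorem 1.* Assume $L\ge1$. In this proof, $C$ depends only on $n,L,\lambda$. We use a telescoping bound: if $s$ maps are $L'$-Lipschitz with $L'\ge1$, and each moves $z$ by at most $\eta$, then their composition moves $z$ by at most $s(L')^s\eta$.

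**A list of bounded size.** Choose $m$ with $\lambda^mL^n\le\frac12$, and put $J=(m+1)^n$. For $h\ge1$, let

$$\mathcal G_h=\{f^{hb}:b\in\{0,\dots,m\}^n\}.$$

This list has at most $J$ members, and it is $2^{-h}$-contractive. Indeed, given a pair, contract it $mh$ times in succession. Then round each exponent up to a multiple of $h$, which adds at most $nh$ maps. The total factor is at most $\lambda^{mh}L^{nh}\le2^{-h}$.

**An almost periodic point.** Fix $x$ and put $\eta=2^{-h}\delta(x)$. Color each $a\in\{0,\dots,J\}^n$ by a member of $\mathcal G_h$ that contracts $(x,f^ax)$ by $2^{-h}$. Some color $g$ is used more than $(J+1)^{n-1}$ times.

Put $z=gx$. Commutativity and telescoping give $d(z,f^az)\le C\eta$ for every $a$ of color $g$. For each $i$, two vectors of this color differ only in coordinate $i$. Call them $a$ and $a+q_ie_i$, where $1\le q_i\le J$. Then

$$d(z,f_i^{q_i}z)\le d(z,f_i^{q_i}f^az)+L^Jd(f^az,z)\le C\eta.$$

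**An almost fixed point.** Every member of $\mathcal G_{J!}$ is a composition of at most $nmJ!$ of the maps $f_i^{q_i}$. It therefore moves $z$ by at most $C\eta$. By commutativity and the Lipschitz bound, it also moves each $f_iz$ by at most $C\eta$. Choosing a member that contracts $(z,f_iz)$ gives

$$d(z,f_iz)\le C\eta+\tfrac12d(z,f_iz).$$

Hence $\delta(z)\le C2^{-h}\delta(x)$, with $C$ independent of $h$. Choose $h$ with $C2^{-h}\le\frac12$, and take $N=nmh$.

Repeated halving yields a Cauchy sequence by (1). Its limit has displacement zero by continuity. Uniqueness and the error bound also follow from (1). ∎

### A.2 Rooms

*Proof of Lemma 1.* Adding $u$ preserves $\Omega_i$, $\Omega_j$, $x_k$ and $x_i-x_j$. It also preserves $\psi$ on $\Omega_i\cup\Omega_j$. So it maps each family into itself and raises the level by one. Thus $f_i$ sends an even room to the next odd room, and $f_j$ sends that room into the next even room. Each lane is a path in a plane $x_k=\text{const}$.

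Suppose two lanes come within distance $R$. They have even points within distance $2R$. At these points, the values of $\psi$ differ by at most $6R<W$, and the values of each coordinate difference differ by at most $4R<W$. By the choice of residue classes, the lanes belong to one system.

If they belong to one family, their values of $\psi$ and their offsets must be equal. These two numbers determine the coset of $\mathbb Zu$, so the lanes coincide.

If they belong to different families, the system is inner, because offsets in $\Omega_i$ and $\Omega_j$ differ by at least $2W$. When $\omega\ne0$, the divisibility conditions put the lanes in different planes. When $\omega=0$, they have the same offset, so they either coincide, with the same levels, or lie in different planes. This proves (a).

In particular, distinct lanes are disjoint. On one lane, $x_i-x_j$ distinguishes even points from odd points. Hence the rooms are disjoint. Invariance follows from the choice of $Q$. The radius varies by at most 3 in an outer room and by at most $|\omega|\le V$ in an inner room. ∎

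*Proof of Lemma 2.* **Case $|\ell(v)|>V$.** Choose $j$ to maximize and $i$ to minimize the coordinates of $\ell(v)$. These coordinates sum to zero, so $\ell_j(v)>3W$ and $\ell_i(v)<-3W$. Write $\ell_j(v)=3\tau+\varepsilon$ with $\varepsilon\in\{0,1,2\}$, and choose $x$ with

$$x_i-x_j=\tau,\qquad x_i-x_k=W+\lceil\ell_k(v)^+/3\rceil.$$

Then $x\in\Omega_i$. Since $\xi_i-\xi_j=\ell_j(v)$ and $\xi_i-\xi_k=\ell_k(v)^+$, we have $|\ell(x)-\xi(v)|\le C$. For $y=x+v$,

$$3(y_j-y_i)=\varepsilon-\ell_i(v)\ge3W,\qquad 3(y_j-y_k)=3(x_i-x_k)+\varepsilon-\ell_k(v)\ge3W.$$

So $y\in\Omega_j$. Moreover, $\ell_j(y)-\varepsilon=\ell_j(x)+3\tau=\ell_i(x)$.

Take the outer system with this $\varepsilon$ and with $\alpha\equiv x_i-x_j$ and $\beta\equiv y_i-y_j$. By the Chinese remainder theorem, adding a common multiple of $\mathbf 1$ to $x$ and $y$ gives $\psi(x)\in T$ and $\psi(y)\in T'$. This does not change $\ell$, so the points now lie in one room.

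**Case $|\ell(v)|\le V$.** Put $\omega=\ell(v)$. If $\omega\ne0$, the coordinates of $v$ are not all equal and differ by less than $V$. We can therefore choose $k$ with $V\nmid v_k$. If $\omega=0$, choose any $k$.

In a corresponding inner system, choose $x\in o+\mathbb Z\mathbf 1$ with $\psi(x)\in T$, $\psi(x+v)\in T'$ and $V\mid x_k$. This is possible because the three moduli are coprime. Then $x\in P$ and $x+v\in P'$ both have level 0. Both $\ell(x)$ and $\xi(v)$ are bounded. ∎

### A.3 Steering

*Proof of Lemma 3.* Since $31D'\le R/2$, only lanes meeting the ball of radius $R/2$ about $x$ matter. If there are none, take $s=0$. Otherwise Lemma 1 gives at most two, with a common $(i,j,k)$ and in different planes.

If $z$ is within distance $D'$ of a lane of offset $\tau$, then $|z_i-z_j-\tau|\le2D'+1$. Along a ray in direction $\pm e_i$ or $\pm e_j$, each lane therefore prevents at most $4D'+3\le7D'$ points from being $D'$-clear. This proves the first assertion.

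Now let $x$ lie on a lane of offset $\tau$. Use direction $e_j$ if $x$ is even and $e_i$ if it is odd. After the first step, $z_i-z_j\notin\{\tau,\tau+1\}$, so the ray misses this lane. The ray stays in the plane of $x$, so it misses the other lane too.

The same reasoning applies to direction $-e_i$ from an even point. For (b), the two rays together exclude at most $28D<30D$ values of $s$. ∎

*Proof of Lemma 4.* A lane has at most one point in each slice. By Lemma 1, a set of diameter at most $R$ therefore contains at most four points of $Z$ in each slice.

**One leg.** Suppose $a',b'$ are $D$-clear of $Z$ and $b'-a'\in[2M,4M]^3$. We claim that a path avoiding $Z$ joins them.

Run a random path from $a'$. When it is at $a'+c$ after $s$ steps, let it take step $e_i$ with probability $(c_i+1)/(s+3)$. By induction, its position after $s$ steps is uniform on a triangle of $\binom{s+2}{2}$ points and diameter $s$. Over at most $10M\le R$ steps, the probability of meeting $Z$ is at most

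$$\sum_{s>D}\frac{4}{\binom{s+2}{2}}=\frac{8}{D+2}<\frac1{26}.$$

The same holds for a path run backward from $b'$.

Run forward for $2M$ steps and backward for $\Sigma(b'-a')-2M\le10M$ steps. The final forward triangle lies inside the final backward triangle and makes up at least $1/25$ of it. So more than $1/26$ of the backward triangle can be reached from $a'$ while avoiding $Z$. Less than $1/26$ of it has no such connection to $b'$. The claim follows.

**Waypoints.** Every ball of radius $G$ about a lattice point contains a point that is $D$-clear of $Z$. Indeed, the concentric ball of radius $G+D$ contains at most $4(6(G+D)+1)$ points of $Z$, and each excludes $(2D+1)^3$ points. By the choice of $G$, some point remains.

**The route.** Choose $w\in\mathbb Z^3$ with $\ell(w)=\ell(b)-\ell(a)$ and smallest coordinate 0. Put $m=|w|\le|\ell(w)|$. Define $c_0=a$ and

$$c_s=a+\lfloor sw/m\rfloor+3Ms\mathbf 1\qquad(1\le s\le m),$$

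with rounding in each coordinate. Then $c_m\in b+\mathbb Z\mathbf 1$. Append $Q$ increments, each equal to $3M\mathbf 1$ or $(3M+1)\mathbf 1$, so that $c_{m+Q}\in b+Q\mathbb Z\mathbf 1$. This endpoint is $D$-clear of $Z$ by periodicity.

Replace each intermediate $c_s$ by a point within distance $G$ that is $D$-clear of $Z$. Consecutive waypoints differ from the increment $3M\mathbf 1$ by at most $2G+1=M$, so a leg joins them. Leg $s$ has at most $12M$ steps and stays within $5M$ of $c_s$. Set $\mu_t=s/m$ on leg $s<m$, and $\mu_t=1$ afterwards. Both bounds follow. ∎

### A.4 The Potential

*Proof of Lemma 5.* Consider a game with one or two tokens, each occupying a cell. In every round, an adversary chooses a point in each token's cell. The controller sees these points and applies one $f_i$ to all of them. The tokens then move to the cells of the images. The adversary has no choice at a free point.

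Define the radius of a cell as the largest radius of its points. By Lemma 1, it changes by at most $V+2$ per round.

**Values.** Fix a winning condition and a nonnegative integer cost $c$ on the other states. The *value* of a non-winning state is the least integer $\varphi$ for which the controller can guarantee

$$c(\text{state after }t\text{ rounds})+t\le\varphi\quad\text{at every time }t\ge0\text{ before winning}.$$

A value is at least the cost. If it is finite, then for every choice of the adversary, the first move of an optimal strategy either wins or lowers the value by at least 1.

**Escape.** For $D'\le61D$, the controller can bring a given token to a $D'$-clear point within $60D'$ rounds. To do so, follow the ray of Lemma 3(a). If the token enters a room, follow the free ray from whichever point the adversary chooses.

Two tokens can thus be made $D$-clear in a bounded number of rounds. First make one of them $61D$-clear. Then make the other $D$-clear, which moves the first by at most $60D$.

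**One token.** Put $\kappa=24M$. The controller wins at radius 0, and the cost of a cell $a$ is $\kappa r(a)$. Let $\rho$ be the value, with $\rho=0$ at radius 0.

After escaping to a $D$-clear point $x$, apply Lemma 4 with $v=0$ and target $0$, which is $D$-clear. Since $|\ell(x)|\le2r(x)$, the path satisfies

$$r(x_t)\le(1-\mu_t)r(x)+C,\qquad t\le\kappa\mu_tr(x)+C.$$

Therefore

$$\kappa r(a)\le\rho(a)\le\kappa r(a)+C.\tag{4}$$

In particular, $\rho$ changes by at most some constant integer $B$ in any round.

**Two balanced tokens.** With two tokens, the controller wins when their cells coincide. The common cell is then a room, because translations are injective.

We claim that there is an integer $K\ge1$ with the following property. If $|\rho(a)-\rho(b)|\le B$, the controller can win from $(a,b)$ while maintaining, until the win,

$$|\rho(a_t)-\rho(b_t)|\le K,\qquad H(a_t,b_t)+t\le H(a,b)+K.\tag{5}$$

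First escape to $D$-clear points $x$ and $x+v$. This takes boundedly many rounds, so (5) holds during the escape for large $K$. Also, $|r(x)-r(x+v)|\le C$.

Take the entry point for $v$ from Lemma 2 and its ramp from Lemma 3(b). Use Lemma 4 to reach a translate of the start of the ramp by a multiple of $Q\mathbf 1$, and then follow the ramp. Both tokens remain free until they enter one room together.

Write $\xi=\xi(v)$, and put

$$z(\mu)=(1-\mu)\ell(x)+\mu\xi,\qquad\Delta=\max_l(\ell_l(x)-\xi_l)\ge\tfrac12|\ell(x)-\xi|.$$

Taking $\mu_t=1$ on the ramp, the whole path satisfies

$$|\ell(x_t)-z(\mu_t)|\le C,\qquad t\le\kappa\mu_t\Delta+C.$$

By (2), the larger of the two radii is within $C$ of $F(\mu_t)$, where $F(\mu)=F_v+(1-\mu)\Delta$. With (4), this gives the second bound in (5).

For the first bound, observe that for each $l$,

$$F(\mu)-z_l(\mu)=\ell_l(v)^++(1-\mu)\big(\Delta-\ell_l(x)+\xi_l\big),$$

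and the last bracket is nonnegative. The two deficits

$$F(\mu)-\max_l z_l(\mu)\qquad\text{and}\qquad F(\mu)-\max_l\big(z_l(\mu)+\ell_l(v)\big)$$

are therefore nonnegative and nonincreasing in $\mu$. At $\mu=0$ they are at most $|r(x)-r(x+v)|\le C$. So both radii stay within $C$ of $F(\mu_t)$. With (4), this proves the claim.

**Two arbitrary tokens.** Give a pair of distinct cells the cost $H+K$ if $|\rho(a)-\rho(b)|>K$, and the cost $H$ otherwise. Let $\Phi$ be the value. It is symmetric because the game is.

Use the following strategy. While $|\rho(a_t)-\rho(b_t)|>B$, choose a move that lowers the larger value of $\rho$ by at least 1. The smaller value rises by at most $B$, so $H$ falls by at least 1. This stage ends because $H\ge0$. Throughout it, cost plus elapsed time is at most $H(a,b)+K$.

Then use the balanced strategy. By the first bound in (5), the cost during this stage is just $H$. By the second, cost plus total elapsed time is again at most $H(a,b)+K$.

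Thus $\Phi\le H+K$. Since $\Phi$ is at least the cost, (a) and (b) follow. Property (c) is the descent property of finite values. ∎

### A.5 The Metric

*Proof of Theorem 2.* In (3), distances between different cells are at least 1, and distances within a room are at most $\lambda$.

**Triangle inequality.** Take three distinct points. If all lie in one room, their distances are equal. If exactly two do, then two distances are equal and the third is smaller.

Otherwise, label their cells so that $\rho(a)\ge\rho(b)\ge\rho(c)$. If $\rho(a)-\rho(b)>K$, Lemma 5 gives

$$\Phi(a,b)=\Phi(a,c)=\rho(a)+K\ge\Phi(b,c),$$

so again the two largest distances are equal. If $\rho(a)-\rho(b)\le K$, all three values of $\Phi$ lie in $[\rho(a)-K,\rho(a)+K]$. The distances are then within a factor $\lambda^{-2K}=2$ of one another. The triangle inequality holds in every case.

**Completeness and continuity.** A Cauchy sequence eventually stays in one cell. Distinct points of that cell have a fixed positive distance, so the sequence is eventually constant. Hence the space is complete and discrete, and every self-map is continuous.

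**Contractivity.** Two points of one room are sent by some $f_i$ into a room of the next depth, by Lemma 1(b). This multiplies their distance by $\lambda$.

For points in different cells, apply Lemma 5(c). Either $\Phi$ falls by at least 1, or the distance falls from at least 1 to at most $\lambda$. In both cases, $d(f_ix,f_iy)\le\lambda d(x,y)$. ∎
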